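# Finite Regret from Randomly Timed Samples in Adaptive Control with Matched Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite regret bounds in adaptive control are known when the state is measured continuously, or when the plant itself evolves in discrete time. We study a continuous-time plant whose state is measured once in each window of length $h$. The nominal dynamics are incrementally stable, and the matched uncertainty is bounded, Lipschitz, and has $p$ parameters. The input may vary between samples, and cost accrues at all times. Every fixed sampling schedule admits a plant with linear regret. If the sampling instants are random and cover the windows, we obtain finite expected regret for every $h$, without excitation and without linearity in the parameters. The bound is of order $hp(1+Lh)$, where $L$ is the Lipschitz constant of the uncertainty in the state. For linear parameterizations and small $h$, a recursive proximal controller attains order $h\sqrt p$. Both orders are optimal when $h$ is at most the nominal time constant, in the worst case over the state dimension and among controllers without preview of the time-varying model. For a state-independent input matrix, almost surely finite regret extends to uncertainties of linear growth.

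## I. Introduction

An uncertainty is matched if the input could cancel it, were its parameters known. Regret measures what an adaptive controller loses relative to this ideal cancellation. With continuous state measurements, classical adaptive laws have finite regret for quadratic costs [2], [3]. Karapetyan et al. [1] point out that these laws often cannot be implemented directly. They pass to a causal discrete-time model and prove finite regret for Lipschitz costs, using recursive proximal learning under a sufficient excitation condition. Other guarantees for discrete-time plants, which need no excitation, appear in [3]–[5].

Sampling a continuous-time plant does not, however, produce the model of [1]. The features are integrated along an unobserved path that depends on the unknown parameter. The map from one sample to the next is therefore in general neither matched nor linear in that parameter. Errors can also arise and disappear between samples, and small errors can be amplified exponentially while the loop is open. It is thus natural to ask whether the finite regret of the continuous-time theory can be achieved from samples at all.

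Sampled-data designs based on approximate models typically give practical stability under fast sampling [6]. The sampled-data analysis in [3, App. B] concerns preservation of stability for a given feedback law. Event-triggered identification removes excitation conditions but monitors the state continuously [7]. For nonparametric Lipschitz uncertainty, slow periodic sampling can rule out stabilization [8]. We are not aware of a horizon-independent regret bound, without excitation, for a nonlinear continuous-time plant observed only through samples.

We answer the question in three parts.

1. Randomly timed samples give finite expected regret at every sampling rate, for every bounded Lipschitz parameterization (Theorem 1). Although errors can grow exponentially in $Lh$ between samples, the regret bound is linear in $Lh$. An almost sure version covers model reference adaptive control (MRAC) of open-loop unstable plants (Theorem 4).
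2. For linear parameterizations and fast sampling, a recursive proximal controller improves the dependence on $p$ to $\sqrt p$ (Theorem 2). The required sampling rate does not depend on $p$.
3. Fixed schedules cannot guarantee sublinear regret. Moreover, both upper bounds have the optimal order for controllers without preview, when $h$ is at most the nominal time constant (Theorem 3).

Several ingredients are borrowed. Random sampling against aliasing goes back to [9], and model-based prediction between samples is used in [10], [11]. Our first estimator combines exponential perturbations [12] with chaining, as used in online regression [13]. Horizon-independent losses in realizable regression are studied in [14], [15]. The main new step converts prediction accuracy at random instants into closed-loop accuracy at all times, without an exponential loss.

*Notation:* Norms are Euclidean for vectors and spectral for matrices, and $\|z\|_M^2=z^\top Mz$. The closed ball of radius $R$ in $\mathbb R^p$ is $\Theta$, and $\Pi_\Theta$ is the projection onto it. The windows are $I_j=[jh,(j+1)h)$ for $j\ge0$.

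## II. Problem Statement

The plant is

$$\dot x=f(t,x)+B(t,x)\big(u-\alpha(t,x,\theta^\star)\big),\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and an unknown constant $\theta^\star\in\Theta$. The maps $f,B,\alpha$ are measurable in $t$, and $f(t,0)$ is bounded. The controller knows $x(0)$ and the constants below. At time $t$ it knows the maps on $[0,t]$, but has no preview of them, as is the case when they contain an external command.

**Assumption 1 (Nominal dynamics).** The map $f$ is $L_f$-Lipschitz in $x$ and exponentially incrementally input-to-state stable [16]. That is, there are $c_w\ge1$ and $\mu>0$ such that all solutions of $\dot x=f(t,x)+w$ and $\dot x'=f(t,x')+w'$ satisfy, for $t\ge t_0$,

$$\|x(t)-x'(t)\|\le c_we^{-\mu(t-t_0)}\|x(t_0)-x'(t_0)\|+c_w\int_{t_0}^te^{-\mu(t-s)}\|w(s)-w'(s)\|\,ds.$$

The inequality holds if $f$ is contracting in some fixed norm, in particular if it is linear and Hurwitz.

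**Assumption 2 (Uncertainty).** We have $\|B\|\le1$ and $\|\alpha\|\le bR$ for $\theta\in\Theta$. The map $\alpha$ is $b$-Lipschitz in $\theta$ and $L_\alpha$-Lipschitz in $x$, and $B$ is $L_B$-Lipschitz in $x$.

Set

$$L=L_\alpha+2bRL_B,\qquad L_0=L_f+2bRL_B.$$

For $\|u\|\le bR$, the term $B(u-\alpha)$ is bounded by $2bR$ and is $L$-Lipschitz in $x$. We call the parameterization *linear* if $\alpha=\phi(t,x)^\top\theta$ with $\|\phi\|\le b$.

### A. Sampling

The sensor returns the instant $\tau_j\in I_j$ and the value $y_j=x(\tau_j)$. The instants are exogenous, so neither the plant nor the controller affects them. For $j<0$ we put $\tau_j=0$ and $y_j=x(0)$. Let $\mathcal F_j$ be generated by the instants with index at most $j$.

**Assumption 3 (Coverage).** There is $q\in(0,1]$ such that

$$\mathbb P(\tau_j\in A\mid\mathcal F_{j-2})\ge q|A|/h$$

for all $j\ge0$ and all Borel sets $A\subset I_j$.

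This is a condition on the clock alone, and the features may be arbitrarily uninformative. Independent uniform instants satisfy it with $q=1$.

The lag of two also permits a minimum gap between samples. Write $\tau_j=(j+U_j)h$, take $U_0$ uniform, and draw $U_{j+1}$ uniformly from $[\max\{0,U_j-3/4\},1)$. All gaps are then at least $h/4$. Given $\mathcal F_{j-2}$, the event $U_{j-1}\le3/4$ has probability at least $2/3$ and makes $U_j$ uniform. Hence $q=2/3$ is admissible.

The input may vary between samples. We do not impose a zero-order hold, because a held input cannot in general cancel $\alpha$ even when $\theta^\star$ is known.

### B. Regret

As in [1], the benchmark cancels the uncertainty exactly, so that $\dot x^\star=f(t,x^\star)$ and $x^\star(0)=x(0)$. Define

$$\mathcal R_T=\int_0^T\big(c(t,x)-c(t,x^\star)\big)dt,\qquad \mathcal E_T=\int_0^T\|x-x^\star\|\,dt.$$

The cost $c$ is locally Lipschitz in $x$, uniformly in $t$. By Assumption 1, $x^\star$ is bounded, and every input with $\|u\|\le bR$ gives $\|x-x^\star\|\le2c_wbR/\mu$. If $L_c$ is a Lipschitz constant of $c$ on this tube, then

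$$\sup_T\mathcal R_T\le L_c\,\mathcal E_\infty.\tag{2}$$

For such inputs $x-x^\star$ has bounded derivative. Thus $\mathcal E_\infty<\infty$ also implies $x-x^\star\to0$.

## III. Ensemble Learning

The first controller simulates the plant under a distribution of parameters. It applies the average of the uncertainties that these simulations encounter. We begin by constructing the distribution.

### A. Finite Loss in Parameter Space

Let $\ell_0,\ell_1,\ldots:\Theta\to[0,\infty)$ be $K$-Lipschitz losses with $\max\ell_k-\min\ell_k\le D$. Put $H_k=\sum_{l<k}\ell_l$, and fix an integer $J\ge1$ with $8KR\,2^{-J}\le D$.

Let $V$ be a $1/2$-net of the unit ball of $\mathbb R^p$, contained in that ball, with $|V|\le5^p$. To an infinite word $v=(v_1,v_2,\ldots)$ over $V$ assign

$$\iota(v)=\Pi_\Theta\Big(R\sum_{i\ge1}2^{1-i}v_i\Big).$$

Successive approximation shows that $\iota$ is onto $\Theta$. A *cylinder* of depth $i$ consists of the words with a given prefix of length $i$. Its image has diameter at most $4R\,2^{-i}$.

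Give each cylinder $\mathcal C$ an independent exponential variable $\zeta_{\mathcal C}$ of mean one. Writing $v|i$ for the depth-$i$ cylinder containing $v$, define

$$X(v)=\sum_{i\ge J}\varepsilon_i\zeta_{v|i},\qquad \varepsilon_i=D\,2^{J-i}.$$

The expected maximum of $M$ such variables is at most $1+\ln M$. The series therefore converges uniformly almost surely, and for every fixed word $v$,

$$\mathbb E\max X-\mathbb EX(v)\le\sum_{i\ge J}\varepsilon_i\,ip\ln5=2D(J+1)p\ln5.\tag{3}$$

Let $\hat v_k$ be the lexicographically first maximizer of the continuous function $X-H_k\circ\iota$ on the compact space of words. The estimate $\pi_k$ is the law of $\iota(\hat v_k)$. The variables $\zeta$ only serve to define this law, so $\pi_k$ is a deterministic function of the earlier losses.

**Lemma 1.** *For every such loss sequence, every $N$ and every $\theta\in\Theta$,*

$$\sum_{k<N}\int\ell_k\,d\pi_k\le17D(J+1)p+5\sum_{k<N}\ell_k(\theta).$$

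*Proof.* Subtracting its minimum from each loss leaves the estimates unchanged. The inequality for the shifted losses implies the stated one, so assume $0\le\ell_k\le D$.

Fix $k$. Call a cylinder of depth $i\ge J$ *heavy* if $\ell_k\circ\iota\ge\varepsilon_i$ throughout it. The maximal heavy cylinders are disjoint and cover all words with positive loss.

On a maximal heavy cylinder of depth $i$, the loss is at most $3\varepsilon_i$. For $i=J$ this follows from $\varepsilon_J=D$. For $i>J$, the parent contains a word with loss below $2\varepsilon_i$, and the loss varies on the parent by at most $8KR\,2^{-i}\le\varepsilon_i$.

For such a cylinder $\mathcal C$, let

$$G_{\mathcal C}=\max_{\mathcal C}(X-H_k\circ\iota)-\max_{\mathcal C^c}(X-H_k\circ\iota).$$

At most one of these gaps is positive. If $G_{\mathcal C}>0$, replacing $H_k$ by $H_{k+1}$ lowers the overall maximum by at least $\min\{G_{\mathcal C},\varepsilon_i\}$. In no case does the maximum increase.

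We can write $G_{\mathcal C}=\varepsilon_i\zeta_{\mathcal C}-Z$ with $Z$ independent of $\zeta_{\mathcal C}$. Conditionally on $G_{\mathcal C}\ge0$, memorylessness shows that $G_{\mathcal C}/\varepsilon_i$ stochastically dominates an exponential variable of mean one. Since $\hat v_k\in\mathcal C$ implies $G_{\mathcal C}\ge0$,

$$\mathbb E\big(\min\{G_{\mathcal C},\varepsilon_i\}\big)_+\ge(1-e^{-1})\,\varepsilon_i\,\mathbb P(\hat v_k\in\mathcal C).$$

Summing over the maximal heavy cylinders, the potential $\Phi_k=\mathbb E\max(X-H_k\circ\iota)$ satisfies

$$\Phi_k-\Phi_{k+1}\ge\frac{1-e^{-1}}3\int\ell_k\,d\pi_k\ge\frac15\int\ell_k\,d\pi_k.$$

Finally, $\Phi_N\ge\mathbb EX(v)-H_N(\theta)$ for any $v$ with $\iota(v)=\theta$. Summation over $k$ and (3) finish the proof. ∎

### B. Closed-loop Analysis

For $j\ge-3$ and $\theta\in\Theta$, the *predictor* $\xi_j(t;\theta)$ solves (1) on $[\tau_j,(j+4)h]$. It starts from $y_j$ and uses the parameter $\theta$ and the input actually applied. Its loss is

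$$\ell_j(\theta)=\sum_{i=j+2}^{j+3}\|y_i-\xi_j(\tau_i;\theta)\|.\tag{4}$$

Run three copies of the estimator, one for each residue of $j$ modulo 3. Thus $\pi_j$ is computed from $\ell_{j-3},\ell_{j-6},\ldots$ and uses only samples with index at most $j$.

For $t\in I_i$, put $\beta=(t-ih)/h$. For a function $g_j(\theta)$, define the ensemble average

$$\mathsf M_t\,g=\beta\int g_{i-2}\,d\pi_{i-2}+(1-\beta)\int g_{i-3}\,d\pi_{i-3}.$$

The *ensemble controller* is

$$u(t)=\mathsf M_t\,\alpha\big(t,\xi_j(t;\theta),\theta\big).\tag{5}$$

On each window, (5) and the two active predictors form a globally Lipschitz differential equation in $C(\Theta,\mathbb R^n)^2$. The controller is therefore well defined, and $\|u\|\le bR$. The input on $I_i$ uses only samples up to index $i-2$, so it even tolerates a measurement delay of $h$.

To choose $D$ and $K$, put $\bar h=c_w\min\{4h,1/\mu\}$. The perturbations of $f$ in two predictors with the same index differ by at most $4bR$. They also differ by at most $L\|\xi_j(t;\theta)-\xi_j(t;\theta')\|+b\|\theta-\theta'\|$. Assumption 1 and Grönwall's inequality give

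$$\|\xi_j(t;\theta)-\xi_j(t;\theta')\|\le b\bar h\min\big\{4R,\ e^{4c_wLh}\|\theta-\theta'\|\big\}.$$

We may thus take

$$D=8bR\bar h,\qquad K=2b\bar he^{4c_wLh},\qquad J=\lceil1+4c_wLh/\ln2\rceil.\tag{6}$$

For a family of nonnegative signals $g_j(t)$, write

$$\langle g\rangle_i=\frac1h\int_{I_i}(g_{i-2}+g_{i-3})\,dt,\qquad \langle g\rangle_i^\tau=g_{i-2}(\tau_i)+g_{i-3}(\tau_i).$$

If these two signals on $I_i$ are determined by $\mathcal F_{i-2}$, Assumption 3 yields

$$\mathbb E\langle g\rangle_i^\tau\ge q\,\mathbb E\langle g\rangle_i.\tag{7}$$

The next lemma bounds the closed-loop error by the mean prediction errors

$$s_j(t)=\int\|x(t)-\xi_j(t;\theta)\|\,d\pi_j(\theta).$$

Its constant does not involve $L_\alpha$.

**Lemma 2.** *Under Assumptions 1 and 2, the controller (5) satisfies, for every $N$,*

$$\mathcal E_{Nh}\le\Gamma\sum_{i=0}^{N-1}\langle s\rangle_i,\qquad \Gamma=h+\frac{c_w}\mu(1+2L_0h).$$

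*Proof.* Let $\hat x=\mathsf M_t\xi$. The interpolation by $\beta$ makes $\hat x$ continuous across windows, and $\hat x(0)=x^\star(0)$. On $I_i$, abbreviate $\bar s=s_{i-2}+s_{i-3}$. Then $\|x-\hat x\|\le\bar s$ and $\mathsf M_t\|\xi-\hat x\|\le2\bar s$.

By (5), $\mathsf M_t(u-\alpha)=0$. Differentiation therefore gives $\dot{\hat x}=f(t,\hat x)+w$, where

$$\begin{aligned}w={}&\mathsf M_t\big(f(t,\xi)-f(t,\hat x)\big)+\mathsf M_t\big((B(t,\xi)-B(t,\hat x))(u-\alpha)\big)\\&+\frac1h\Big(\int\xi_{i-2}\,d\pi_{i-2}-\int\xi_{i-3}\,d\pi_{i-3}\Big).\end{aligned}$$

Consequently,

$$\|w\|\le(2L_0+1/h)\,\bar s.\tag{8}$$

Integrating Assumption 1 gives $\int_0^{Nh}\|\hat x-x^\star\|\le(c_w/\mu)\int_0^{Nh}\|w\|$. Adding the integral of $\|x-\hat x\|$ proves the claim. ∎

**Theorem 1.** *Let Assumptions 1–3 hold, with any $h>0$. Under the ensemble controller,*

*(i) $x(t)-x^\star(t)\to0$ almost surely;*

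*(ii) for a universal constant $C$,*

$$\mathbb E\sup_T\mathcal R_T\le L_c\,\mathbb E\,\mathcal E_\infty\le\frac{CL_cc_w^3}{q}\Big(1+\frac{L_0}\mu\Big)\frac{bRh}\mu\;p\,(1+Lh).$$

*Proof.* Uniqueness of solutions gives $\ell_j(\theta^\star)=0$. By (6), $J+1\le3(1+2c_wLh)$. Applying Lemma 1 to the three copies, we obtain for every realization of the instants

$$\sum_{i\ge0}\langle s\rangle_i^\tau=\sum_{j\ge-3}\int\ell_j\,d\pi_j\le M_0:=1224\,bR\bar h\,p\,(1+2c_wLh).$$

On $I_i$, the state, the two active predictors and their distributions are determined by $\mathcal F_{i-2}$. Inequality (7) and Lemma 2 therefore give $\mathbb E\,\mathcal E_\infty\le\Gamma M_0/q$. Since

$$\Gamma\bar h\le\frac{c_w^2h}\mu\Big(5+\frac{2L_0}\mu\Big),$$

part (ii) follows from (2). In particular $\mathcal E_\infty$ is almost surely finite, which gives (i). ∎

The amplification factor $e^{4c_wLh}$ sets only the resolution at which parameters must be distinguished. This is why it enters the regret through its logarithm. It does multiply the effect of noise, but the gain remains finite.

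**Proposition 1.** *In the setting of Theorem 1, add a deterministic locally integrable disturbance $d(t)$ to (1), and deterministic errors $\eta_j$ to the samples $y_j$, $j\ge0$. Keep the controller and $x^\star$ unchanged. Then*

$$\mathbb E\,\mathcal E_{Nh}\le\frac\Gamma q\Big(M_0+40c_we^{4c_wLh}\Big(\sum_{j=0}^N\|\eta_j\|+\int_0^{(N+1)h}\|d\|\,dt\Big)\Big).$$

*Proof.* Lemma 2, (6) and (7) remain valid. With $\eta_j=0$ for $j<0$, Assumption 1 and Grönwall's inequality give

$$\ell_j(\theta^\star)\le\|\eta_{j+2}\|+\|\eta_{j+3}\|+2c_we^{4c_wLh}\Big(\|\eta_j\|+\int_{\tau_j}^{(j+4)h}\|d\|\,dt\Big).$$

Moreover,

$$\sum_{i<N}\langle s\rangle_i^\tau\le\sum_{j\le N-3}\int\ell_j\,d\pi_j+2\sum_{i<N}\|\eta_i\|.$$

Apply Lemma 1 with $\theta=\theta^\star$, noting that almost every time belongs to at most four of the integration intervals. ∎

## IV. Recursive Proximal Learning from Samples

The ensemble controller is not computationally efficient. For linear parameterizations and fast sampling, we replace it by a proximal update in the spirit of [1]. The update uses a variable metric and weights that follow the current parameter uncertainty.

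Keep $\beta$ and the brackets of Section III. The predictors now evaluate the model along a common signal $\hat x$, which makes them affine in $\theta$:

$$\xi_j(t;\theta)=y_j+\int_{\tau_j}^t\big(f(s,\hat x)+B(s,\hat x)u\big)ds-\Psi_j(t)\theta,\qquad \Psi_j(t)=\int_{\tau_j}^tB(s,\hat x)\phi(s,\hat x)^\top ds.$$

On $I_i$, set

$$\begin{aligned}\hat x&=\beta\,\xi_{i-2}(t;\theta_{i-2})+(1-\beta)\,\xi_{i-3}(t;\theta_{i-3}),\\ u&=\phi(t,\hat x)^\top\big(\beta\theta_{i-2}+(1-\beta)\theta_{i-3}\big).\end{aligned}\tag{9}$$

Let $\varrho=4bh$, so that $\|\Psi_j\|\le\varrho$. Define

$$\sigma_j(t)=\|\Psi_j(t)P_j\Psi_j(t)^\top\|,\qquad r_i=\tfrac12r_{i-1}+\langle\sigma\rangle_i,\qquad r_{-1}=\varrho^2.\tag{10}$$

Starting from $\theta_j=0$ and $P_j=I_p$ for $j=-3,-2,-1$, update

$$\begin{aligned}\theta_{j+3}&=\arg\min_{\theta\in\Theta}\Big(\|\theta-\theta_j\|_{P_j^{-1}}^2+\sum_{i=j+2}^{j+3}\frac{\|y_i-\xi_j(\tau_i;\theta)\|^2}{r_i}\Big),\\ P_{j+3}^{-1}&=P_j^{-1}+\sum_{i=j+2}^{j+3}\frac{\Psi_j(\tau_i)^\top\Psi_j(\tau_i)}{r_i}.\end{aligned}\tag{11}$$

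Here $I_p$ is the identity matrix. The controller stores $O(p^2+np)$ numbers. In each window it integrates a finite-dimensional differential equation and minimizes one convex quadratic over a ball. As before, the signals used on $I_i$, including $r_i$, are determined by $\mathcal F_{i-2}$.

In this section, put $s_j(t)=\|x(t)-\xi_j(t;\theta_j)\|$ and $\Lambda=L_f+L$.

**Lemma 3.** *Let Assumptions 1–3 hold with a linear parameterization. If $\Lambda h\le\sqrt q/38$, then*

$$\mathbb E\sum_{i\ge0}\langle s\rangle_i\le\frac{189}q\,bh\sqrt p\,\|\theta^\star\|.$$

*Proof.* On $I_i$ define $a_j=s_j^2/(r_i+\sigma_j)$, and put $Q_i=\langle a\rangle_i$. Brackets with a negative index are zero. Since $\langle\sigma\rangle_i\le r_i$, the Cauchy–Schwarz inequality gives

$$\langle s\rangle_i^2\le Q_i\big(2r_i+\langle\sigma\rangle_i\big)\le3r_iQ_i.\tag{12}$$

We bound the sums of $Q_i$ and of $r_i$ over $0\le i\le N$.

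*Model error.* Let $\delta_j(t)=x(t)-\xi_j(t;\theta^\star)$. The right-hand side of (1) is $\Lambda$-Lipschitz in $x$, so

$$\|\delta_j(t)\|\le\Lambda\int_{\tau_j}^t\|x-\hat x\|\,ds.$$

Also, $\|x-\hat x\|\le s_{i-2}+s_{i-3}$ on $I_i$. Take $t\in I_i$ and $j\in\{i-3,i-2\}$. Using (12) and $r_{i-l}\le2^lr_i$, we obtain

$$\frac{\|\delta_j(t)\|^2}{r_i}\le\frac{\Lambda^2h^2}{r_i}\Big(\sum_{l=0}^3\langle s\rangle_{i-l}\Big)^2\le45\Lambda^2h^2\sum_{l=0}^3Q_{i-l}.\tag{13}$$

*Parameter error.* Let $W_j=\|\theta_j-\theta^\star\|_{P_j^{-1}}^2$, and let $g_j$ be the objective in (11). Its Hessian is $2P_{j+3}^{-1}$. Optimality over the convex set $\Theta$ gives

$$g_j(\theta^\star)\ge g_j(\theta_{j+3})+W_{j+3}.$$

For either $i\in\{j+2,j+3\}$ and any $\theta$,

$$s_j(\tau_i)\le\|y_i-\xi_j(\tau_i;\theta)\|+\sqrt{\sigma_j(\tau_i)}\,\|\theta-\theta_j\|_{P_j^{-1}}.$$

By Cauchy–Schwarz, $g_j(\theta)\ge a_j(\tau_i)$. It follows that

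$$W_{j+3}+\frac12\sum_{i=j+2}^{j+3}a_j(\tau_i)\le W_j+\sum_{i=j+2}^{j+3}\frac{\|\delta_j(\tau_i)\|^2}{r_i}.$$

Terms with $i=-1$ vanish. The bound on $s_j(\tau_{j+2})$ at $\theta=\theta^\star$ gives the same inequality with $W_{j+3}$ and the terms $i=j+3$ omitted. We use that version for $j=N-2$.

Summing over $j\le N-2$ and applying (13),

$$\frac12\sum_i\langle a\rangle_i^\tau\le3\|\theta^\star\|^2+360\Lambda^2h^2\sum_iQ_i.$$

On a finite horizon these quantities have deterministic bounds, because $u$ is bounded and $r_i\ge2^{-i-1}\varrho^2$. Take expectations and use (7) and $360\Lambda^2h^2\le q/4$. This gives

$$\mathbb E\sum_iQ_i\le12\|\theta^\star\|^2/q.\tag{14}$$

*Weights.* Keep just one sample in the second line of (11), and abbreviate the corresponding quantities by $P,\Psi,r,\sigma$. The matrix inversion lemma gives

$$P-P_{j+3}\succeq P\Psi^\top(rI_n+\Psi P\Psi^\top)^{-1}\Psi P.$$

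If $z$ is a leading unit eigenvector of $\Psi P\Psi^\top$, then $\sigma\le\varrho\|P\Psi^\top z\|$. Hence

$$\operatorname{tr}(P-P_{j+3})\ge\frac{\|P\Psi^\top z\|^2}{r+\sigma}\ge\frac{\sigma^2}{\varrho^2(r+\sigma)}.$$

Average this over the two samples, telescope the three traces, and apply (7):

$$\mathbb E\sum_i\Big\langle\frac{\sigma^2}{r_i+\sigma}\Big\rangle_i\le\frac{6p\varrho^2}q.$$

We have $\sigma^2/(r+\sigma)\ge(9\sigma-r)/25$, and (10) gives $2\sum_i\langle\sigma\rangle_i\ge\sum_ir_i-\varrho^2$. The sum inside the expectation is therefore at least $\frac1{10}\sum_ir_i-\frac9{50}\varrho^2$. Thus

$$\mathbb E\sum_ir_i\le62p\varrho^2/q.\tag{15}$$

By (12) and Cauchy–Schwarz,

$$\mathbb E\sum_i\langle s\rangle_i\le\Big(3\,\mathbb E\sum_ir_i\cdot\mathbb E\sum_iQ_i\Big)^{1/2}.$$

Substitute (14) and (15), and let $N\to\infty$. ∎

**Theorem 2.** *Let Assumptions 1–3 hold with a linear parameterization, and let $(L_f+L)h\le\sqrt q/38$. Under the recursive controller (9)–(11),*

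*(i) $x(t)-x^\star(t)\to0$ almost surely;*

*(ii) the regret satisfies*

$$\mathbb E\sup_T\mathcal R_T\le L_c\,\mathbb E\,\mathcal E_\infty\le\frac{200L_cc_w}q\,\frac{b\|\theta^\star\|h}\mu\,\sqrt p.$$

*Proof.* When (9) is differentiated, the input cancels the parameter terms and leaves

$$\dot{\hat x}=f(t,\hat x)+\frac1h\big(\xi_{i-2}(t;\theta_{i-2})-\xi_{i-3}(t;\theta_{i-3})\big).$$

The last term has norm at most $(s_{i-2}+s_{i-3})/h$. As in Lemma 2,

$$\mathcal E_\infty\le(h+c_w/\mu)\sum_i\langle s\rangle_i.$$

Distinct nominal solutions cannot approach each other faster than $e^{-L_ft}$, so $\mu\le L_f$. Hence $h\le1/(38\mu)$. Lemma 3 and (2) now give (ii), and (i) follows as before. ∎

## V. Lower Bounds

In this section $f=-\mu x$, $x(0)=0$ and $c=\|x\|$. The input is scalar and $B$ depends only on time. Thus $c_w=L_c=1$, $L_0=\mu$ and $\mathcal R_T=\mathcal E_T$.

**Theorem 3.** *Fix $p\ge1$, $b,R>0$, $L\ge0$ and $\mu h\le1$. Fix any law of exogenous instants $\tau_j\in I_j$, and any causal controller without preview. The controller may be randomized and may use unbounded inputs. Each statement below holds for some plant satisfying Assumption 2 with $L_\alpha\le L$ and $n\le1+Lh/32$. The constant $c_1>0$ is universal.*

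*(i) Suppose each window contains a fixed open interval of length $\gamma h$ that is sampled with probability zero. For every $T$ there is a linearly parameterized plant with*

$$\mathbb E\,\mathcal R_T\ge\tfrac18\,bR\gamma^2h^2\lfloor T/h\rfloor.$$

*(ii) There is a linearly parameterized plant with*

$$\mathbb E\,\mathcal R_\infty\ge c_1\frac{bRh}\mu\min\{2^{Lh/32}\sqrt p,\ p\}.$$

*(iii) There is a plant with*

$$\mathbb E\,\mathcal R_\infty\ge c_1\frac{bRh}\mu\,p\,(1+Lh).$$

*Proof.* For (i), let $g$ be the tent function with slopes $\pm b/2$ on each unsampled interval, and zero elsewhere. Use one parameter coordinate, with $n=1$, $B=1$ and $\phi=\dot g+\mu g$. Then $|\phi|\le b$ and $x=x_u-\theta^\star g$, where $\dot x_u=-\mu x_u+u$.

The parameters $\theta^\star=\pm R$ produce the same samples and hence the same input. Their two costs sum to at least $2Rg$ at each time. Each tent has area $b\gamma^2h^2/8$, which proves (i).

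For (ii) and (iii) we draw the plant at random and bound its mean regret. Some fixed plant then attains the bound. The construction consists of rounds, each of which turns one fresh fair sign $\chi$ into a state error.

*One round.* Choose $a>0$ and an integer $N$ with

$$0\le N\le Lh/32,\qquad 2^Na\le bR/250.\tag{16}$$

The round occupies a half-window $[t_0,t_0+h/2)$ that is sampled with probability at most $1/2$. A rest period of length at least $1/\mu$ follows. Outside the stages described next, $B=0$ and $\alpha=0$.

Put $z=e^{\mu(t-t_0)}x$ and $\alpha=e^{-\mu(t-t_0)}\tilde\alpha$, and number the state coordinates from zero. Stage 0 lasts $h/4$ and has $B=e_0$ and $\tilde\alpha=a\chi$. For $i=1,\ldots,N$, stage $i$ has duration

$$\Delta_i=\frac4L+\frac h{32}\,2^{-(N-i)/2},$$

and uses

$$B=e_i,\qquad\tilde\alpha=\frac2{\Delta_i}\operatorname{dist}(z_{i-1}+\omega_i,\,2\lambda_i\mathbb Z),\qquad\lambda_i=\frac{bR\Delta_i}4.\tag{17}$$

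The phases $\omega_i$ are independent and uniform on $[0,2\lambda_i)$. By (16), these $N$ stages take at most $h/4$ in total. During them $|\alpha|\le bR/2$, and $\alpha$ is $L/2$-Lipschitz in $x$.

Couple the two runs that differ only in $\chi$. They agree until $t_0$. Condition on there being no sample during the round, so that both runs receive the same input throughout it. After stage 0, their coordinates $z_0$ differ by $ah/2$.

During stage $i$, the coordinate $z_{i-1}$ is constant in each run. Its two values are independent of $\omega_i$, because the controller has no preview. Unless a breakpoint of (17) lies between them, the stage produces twice their separation in the coordinate $z_i$. Given that the earlier stages have doubled the separation, a breakpoint intervenes with probability at most

$$\frac{2^{i-1}ah/2}{\lambda_i}\le0.128\cdot2^{-(N-i)/2}.$$

These probabilities sum to less than $1/2$. With overall probability at least $1/4$, the two states therefore end the round at distance at least $e^{-1/2}2^Nah/2$.

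No input acts during the rest period, so this distance decays at rate $\mu$. Averaging the two costs, the rest period contributes at least

$$\frac14\cdot\frac12\cdot\frac{1-e^{-1}}\mu\cdot\frac{e^{-1/2}2^Nah}2\ge\frac{2^Nah}{42\mu}\tag{18}$$

to the mean regret. It remains to encode many independent signs in $\theta^\star$.

*Proof of (ii).* For $p\ge2$, put $\theta_1^\star=R/2$ and $\theta_l^\star=\chi_lR/(2\sqrt p)$ for $2\le l\le p$. Use one round for each $l\ge2$.

In stage 0 take $\tilde\alpha=b\theta_l/125$, so that $a=bR/(250\sqrt p)$. In the later stages multiply (17) by $2\theta_1/R$. This is a linear parameterization satisfying Assumption 2. The choice

$$N=\min\{\lfloor Lh/32\rfloor,\lfloor\log_2\sqrt p\rfloor\}$$

satisfies (16), and summing (18) over the $p-1$ rounds proves the bound. For $p=1$, use a single round with $N=0$ and $\theta^\star=\chi R/2$.

*Proof of (iii).* By comparison of volumes, the unit ball contains $2^p$ points at pairwise distance at least $1/2$. Label them $v(\chi)$ with $\chi\in\{-1,1\}^p$. For independent uniform sign vectors $\chi_j$, put

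$$\theta^\star=\frac R2\sum_{j=0}^{\lfloor Lh/96\rfloor}8^{-j}v(\chi_j)\in\Theta.$$

Consider two such parameters with different $\chi_j$. Looking at their first differing level shows that their distance is at least

$$\frac R2\,8^{-j}\Big(\frac12-\frac27\Big)=\frac3{28}R\,8^{-j}.$$

With $a_j=bR\,8^{-j}/250$, the function $\theta\mapsto a_j\chi_{j,l}$ is therefore $b$-Lipschitz on this finite set. McShane's extension, followed by truncation, extends it to $\Theta$ with the same Lipschitz constant and the same bound.

Use this function in stage 0 of a round with $N=3j$, once for each pair $(j,l)$. Condition (16) holds, and each round contributes at least $bRh/(10500\mu)$ by (18). There are at least $p(1+Lh)/97$ rounds. ∎

### A. Analysis of the Bounds

Part (i) applies to periodic sampling with $\gamma=1$, and to every fixed schedule with $\gamma=1/2$. It also applies to jitter confined to a fixed subinterval of each window.

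Under Assumption 3, fix $q$, $c_w$ and $L_0/\mu$, and let $\mu h\le1$. Up to constants, the minimax expected regret, in units of $L_cbRh/\mu$ and over all state dimensions, is as follows.

| Parameterization | Sampling regime | Lower bound | Upper bound |
|---|---|---|---|
| Lipschitz | any $Lh$ | $p(1+Lh)$ | $p(1+Lh)$ |
| Linear | $(L_f+L)h\le\sqrt q/38$ | $\sqrt p$ | $\sqrt p$ |
| Linear | $Lh\ge16\log_2p$ | $p$ | $p(1+Lh)$ |

In particular, a bound of order $\sqrt p$ for all $p$ requires $Lh=O(1)$, as assumed in Theorem 2. The factor $1+Lh$ in the last row remains open.

## VI. Model Reference Adaptive Control

Consider the plant and reference model

$$\dot x_{\rm p}=Ax_{\rm p}+B\big(u_{\rm p}-\psi(x_{\rm p})^\top\theta^\star\big),\qquad\dot x_{\rm r}=A_{\rm r}x_{\rm r}+B_{\rm r}r.$$

Let $A_{\rm r}=A-BK_1$ be Hurwitz, let $B_{\rm r}=BK_2$, and let the command $r$ be bounded. Scale the input so that $\|B\|\le1$.

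The usual feedback $-K_1x_{\rm p}$ is unavailable between samples, so we include it in $\alpha$. With $x=x_{\rm p}-x_{\rm r}$ and $u=u_{\rm p}-K_2r$, the error obeys (1) with

$$f=A_{\rm r}x,\qquad\alpha(t,x,\theta)=\psi(x+x_{\rm r})^\top\theta-K_1(x+x_{\rm r}).$$

For globally Lipschitz $\psi$, including $\psi(x)=x$, this uncertainty has at most linear growth but need not be bounded. Normalizing the losses, as in the classical stability argument of [17], covers this case. Define

$$m_j=1+\max_{l\le j}\|y_l\|+\max_{0\le l\le j+1}\int_{I_l}\|u\|\,dt,$$

where an empty maximum is zero. This sequence is nondecreasing, and $m_j$ is $\mathcal F_j$-measurable.

**Theorem 4.** *Let Assumptions 1 and 3 hold with any $h>0$. Suppose that $B$ depends only on time, $\|B\|\le1$, and $\alpha$ is $L_\alpha$-Lipschitz in $x$. Suppose also that, for $\theta,\theta'\in\Theta$,*

$$\|\alpha(t,x,\theta)\|\le bR(1+\|x\|),\qquad\|\alpha(t,x,\theta)-\alpha(t,x,\theta')\|\le b(1+\|x\|)\|\theta-\theta'\|.$$

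*Run the ensemble controller with the losses $\ell_j/m_j$, and with $D$ and $K$ sufficiently large in terms of the known constants. Then, almost surely, $x$ and $u$ are bounded, $x-x^\star\to0$, and $\sup_T\mathcal R_T<\infty$.*

*Proof.* Here $C$ denotes deterministic constants that depend only on $h$ and the known data. Grönwall's inequality bounds $y_{j+1}$ by $Cm_j$. It also bounds the predictors $j-1$ and $j$ at time $(j+2)h$ by $Cm_j$, uniformly in $\theta$. Applied to their coupled equation on $I_{j+2}$, it gives $\|u\|\le Cm_j$ on that window.

Thus $m_{j+1}\le Cm_j$, and predictor $j$ is bounded by $Cm_j$ on its whole interval. A further application of Grönwall's inequality shows that $\ell_j/m_j$ has a uniform Lipschitz constant $K$ in $\theta$. We may take $D=2RK$.

Since $\ell_j(\theta^\star)=0$ and $m_j$ is nondecreasing, Lemma 1 gives $\sum_i\langle s\rangle_i^\tau/m_{i-2}\le C$. By (7), also $\mathbb E\sum_i\langle s\rangle_i/m_{i-2}\le C/q$. Writing $Z_i=\langle s\rangle_i+\langle s\rangle_i^\tau$, we conclude that

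$$\sum_iZ_i/m_{i-2}<\infty\quad\text{almost surely}.\tag{19}$$

Because $B$ is independent of the state, (8) holds with $L_0=L_f$. Assumption 1 and boundedness of $x^\star$ then give $\|\hat x\|\le C(1+\max_{l\le i}Z_l)$ on $I_i$. On the same window,

$$\|y_i\|\le\|\hat x(\tau_i)\|+Z_i,\qquad\|u\|\le bR\big(1+\|\hat x\|+2s_{i-2}+2s_{i-3}\big).$$

Hence

$$m_j\le C\Big(1+\max_{l\le j+1}Z_l\Big).$$

By (19), $CZ_l\le m_{l-2}/2$ for all sufficiently large $l$. It follows that $m_j\le C'+m_j/2$ for an almost surely finite $C'$ that does not depend on $j$.

Therefore $m_j$, $x$ and $u$ are bounded, and (19) gives $\sum_i\langle s\rangle_i<\infty$. The proof of Lemma 2 yields $\mathcal E_\infty<\infty$. Convergence follows because $x-x^\star$ has bounded derivative. The regret is finite because $c$ is Lipschitz on bounded sets. ∎

## VII. Conclusion

For plants with incrementally stable nominal dynamics and bounded Lipschitz matched uncertainty, finite expected regret requires neither continuous measurement nor excitation. One randomly timed sample per window suffices at any rate, provided the input may vary between samples. No fixed schedule gives the same guarantee. With fast sampling and a linear parameterization, a recursive controller attains the optimal order.

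Several questions remain open. The ensemble controller is not efficient, and our lower bounds do not cover windows longer than the nominal time constant. The linear case under slow sampling has a gap of order $1+Lh$. Under linear growth, we have proved almost sure finiteness but no bound in expectation.
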